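\documentclass[10pt]{amsproc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\relint}{\mathsf{ri}}
\newcommand{\relb}{\mathsf{rb}}
\newcommand{\free}{\mathbf{F}}
\newcommand{\D}{\mathscr{D}_\Phi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Short proofs for strict coherence]{Short proofs of three characterizations of strict coherence on \luk\ events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flaminio proved that a book on finitely many elements of a finitely generated free MV-algebra is strictly coherent iff it lies in the relative interior of the set of coherent books, iff it extends to a faithful state. For rational-valued books he also characterized strict coherence by provability in \luk\ logic. We give short, mutually independent proofs of these three results, which use neither separation theorems nor unimodular triangulations. The faithful state is read off from a single bet: one that maximizes the ratio of the gambler's mean gain to her root-mean-square loss.
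\end{abstract}

\maketitle

\section{Introduction and motivation.}\label{sec:intro}

In de Finetti's betting game \cite{deF}, a bookmaker posts a {\em book}, that is, a list of prices $\beta_1,\ldots,\beta_k$ for events $f_1,\ldots,f_k$. A gambler answers with real stakes $\sigma_1,\ldots,\sigma_k$. If $f_i(x)$ is the truth value of the $i$th event under the valuation $x$, the bookmaker's {\em balance} is
$$
\sum_{i=1}^k\sigma_i(\beta_i-f_i(x)).
$$
The book is {\em coherent} if no stakes make the balance negative under all valuations. Shimony \cite{Shi} and Kemeny \cite{Kem} asked for more. The book is {\em strictly coherent} if every balance which is negative under some valuation is positive under another.

Both definitions make sense for \luk\ events, whose truth values range over $[0,1]$. Mundici \cite{MuBook} showed that the coherent books on such events are the restrictions of {\em states}, the many-valued counterpart of probabilities. Flaminio, Hosni and Montagna \cite{FHM} related strict coherence to {\em faithful} states on finite-dimensional MV-algebras. Flaminio \cite[Theorems 3.4, 4.8 and 5.5]{Fla} then treated a book $\beta$ on any finite subset of the free $n$-generated MV-algebra $\free_n$. He proved that the strict coherence of $\beta$ is equivalent to each of the following:
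\begin{itemize}
\item[(I)] $\beta$ is in the relative interior of the set of coherent books;
\item[(II)] $\beta$ extends to a faithful state of $\free_n$;
\item[(III)] (for rational-valued $\beta$) a provability condition in \luk\ logic, stated in Theorem \ref{thm:logic} below.
\end{itemize}

The proof of (II) in \cite{Fla} starts from (I), which rests on Mundici's theorem and on supporting hyperplanes. It uses unimodular triangulations and Schauder hats to obtain locally faithful states, extends the book to all of $\free_n$ one event at a time, and passes to the limit.

The closest alternative arguments come from mathematical finance, where strict coherence is called absence of arbitrage. Riedel \cite[Theorem 2.3]{Rie} obtains a pricing measure of full support from the proper separation theorem for convex sets. Rogers \cite{Rog} obtains a pricing density by minimization. Coelho's recent version of that method \cite[\S5]{Coe} splits off the redundant stakes, minimizes over a sphere to show that a potential is coercive, minimizes the potential over a ball, and differentiates under the integral sign. Either method yields (II) once faithful states have been identified with measures of full support, as is done in \cite[Proposition 4.2]{Fla} through the Kroupa--Panti theorem \cite{Kro,Pan}.

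The purpose of this paper is to prove Flaminio's three theorems with fewer steps and fewer tools.
\vspace{.2cm}

\noindent{\em Geometrical characterization}: the definition of coherence already supplies the separating hyperplanes needed for (I), and it is enough to take a limit of them (Section \ref{sec:geo}). No description of the coherent books as a convex hull is required.
\vspace{.2cm}

\noindent{\em Measure-theoretical characterization}: this is the main simplification (Section \ref{sec:states}). We divide the gambler's mean gain by her root-mean-square loss. Strict coherence says precisely that the denominator is positive for every nonzero balance. The ratio is scale invariant, so it has a maximum with no need for a coercivity estimate. Differentiating the square root of a quadratic polynomial then produces the faithful state. For the converse, a cancellation argument takes the place of the Kroupa--Panti theorem.
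\vspace{.2cm}

\noindent{\em Logical characterization}: finitely many bets suffice to test coherence, and the formulas in (III) can be written down from them (Section \ref{sec:log}).
\vspace{.2cm}

The ratio just described is known in finance as the Sortino ratio \cite{SP}. The idea of relating the best value of a performance ratio to pricing densities is found in Hansen and Jagannathan \cite{HJ}, where positive parts of payoffs also occur as densities, and in Bernardo and Ledoit \cite{BL}. Our argument is a variant of Rogers's method which uses this idea to prove existence.

\section{Preliminaries.}\label{sec:prel}

The \luk\ operations on $[0,1]$ are $a\oplus b=\min\{1,a+b\}$ and $\neg a=1-a$. Together with $0$, they define $1$, $a\odot b=\max\{0,a+b-1\}$, $a\to b=\neg a\oplus b$, and the minimum $\wedge$ and maximum $\vee$; see \cite{CDM}. Every formula in $n$ variables thus determines a function on the set $X=[0,1]^n$ of valuations. We use the same letter for the formula and the function. Its {\em oneset} is the set where it takes the value $1$. These functions form the free MV-algebra $\free_n$.

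We take two classical results for granted.
\begin{itemize}
\item {\em McNaughton's theorem} \cite{McN}: $\free_n$ consists of the continuous functions $X\to[0,1]$ which are piecewise affine, with finitely many pieces, each having integer coefficients.
\item {\em The completeness theorem} \cite{Cha}: a formula $\varphi$ is provable in \luk\ logic, written $\vdash\varphi$, iff its function is constantly $1$. This is used only in Section \ref{sec:log}.
\end{itemize}

We write $t^+=\max\{0,t\}$ and $t^\#=\min\{1,t^+\}$. For a continuous $u:X\to\mathbb{R}$, the symbol $\int u$ denotes the Riemann integral over $X$, and $\|u\|=(\int u^2)^{1/2}$. Note that $\int u>0$ whenever $u\geq0$ and $u\neq0$. For a convex set $C\subseteq\mathbb{R}^k$, we denote by $\relint\,C$ and $\relb\,C$ its interior and its boundary within its affine hull.

Throughout, $\Phi=\{f_1,\ldots,f_k\}\subseteq\free_n$ and $f=\langle f_1,\ldots,f_k\rangle:X\to\mathbb{R}^k$. A book on $\Phi$ is identified with a vector of $[0,1]^k$.

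\begin{definition}
The {\em balances} of $\beta\in\mathbb{R}^k$ are the functions $\sigma\cdot(\beta-f)$ on $X$, for $\sigma\in\mathbb{R}^k$. We call $\beta$ {\em coherent} if each balance is nonnegative somewhere, and {\em strictly coherent} if each nonzero balance is positive somewhere. The set of coherent vectors is denoted by $\D$.
\end{definition}

This restates the definitions of Section \ref{sec:intro}. Strict coherence implies coherence, and stakes $\pm1$ on single events show that $\D\subseteq[0,1]^k$. So $\D$ is exactly the set of coherent books.

\begin{lem}\label{lem:basic}
The set $\D$ has the following properties:
\begin{enumerate}
\item $f(x)\in\D$ for every $x\in X$;
\item if $\sigma\cdot f$ has the constant value $c$, then $\sigma\cdot\gamma=c$ for every $\gamma\in\D$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Every balance of the book $f(x)$ vanishes at $x$. (2) Apply the coherence of $\gamma$ to the stakes $\sigma$ and $-\sigma$.
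\end{proof}

\section{Strict coherence and the relative interior.}\label{sec:geo}

The first characterization is a betting form of the description of relative interiors by support functions \cite[Theorem 13.1]{Roc}. We prove it directly, by applying the usual limiting argument for supporting hyperplanes to stakes that inflict a sure loss.

\begin{thm}\label{thm:geo}
A book $\beta$ on a finite set $\Phi\subseteq\free_n$ is strictly coherent iff $\beta\in\relint\,\D$.
\end{thm}
\begin{proof}
Let $\beta\in\relint\,\D$, and let $u=\sigma\cdot(\beta-f)$ be negative at $x$. Since $f(x)\in\D$, the vector $\beta+\varepsilon(\beta-f(x))$ is coherent for some $\varepsilon>0$. Its balance for the stakes $\sigma$ is $u+\varepsilon u(x)$. Hence $u(y)\geq-\varepsilon u(x)>0$ for some $y$, and $\beta$ is strictly coherent.

Conversely, let $\beta$ be strictly coherent. Write the affine hull of $\D$ as $\beta+W$, with $W$ a linear subspace. If $\beta\notin\relint\,\D$, then $\beta$ is a limit of incoherent vectors $\gamma_j\in\beta+W$. Choose stakes $\tau_j$ with
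$$
\tau_j\cdot(\gamma_j-f(x))<0\quad\text{for all }x\in X.
$$
Since $\gamma_j-f(x)\in W$, we may project $\tau_j$ orthogonally onto $W$ and normalize it. A subsequence then converges to a unit vector $\tau\in W$, and $\tau\cdot(\beta-f)\leq0$. By strict coherence this balance is zero. Lemma \ref{lem:basic}(2) now makes $\tau$ orthogonal to $W$, a contradiction.
\end{proof}

\section{Strict coherence, optimal bets and faithful states.}\label{sec:states}

\begin{definition}[\cite{MuStates}]
A {\em state} of $\free_n$ is a map $s:\free_n\to[0,1]$ with $s(1)=1$ and $s(a\oplus b)=s(a)+s(b)$ whenever $a\odot b=0$. It is {\em faithful} if it vanishes only at $0$.
\end{definition}

The condition $a\odot b=0$ means that $a+b\leq1$, in which case $a\oplus b=a+b$. Thus, if $c\leq a$ in $\free_n$, then $a-c=a\odot\neg c$ belongs to $\free_n$ and $s(a-c)=s(a)-s(c)$.

Balances need not belong to $\free_n$. To pass from a faithful state to strict coherence, we therefore need the known fact that states respect linear inequalities (cf.\ \cite{MuStates}). The proof is the familiar cancellation behind the Riesz decomposition property.

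\begin{lem}\label{lem:linear}
Let $s$ be a state of $\free_n$, let $h_1,\ldots,h_m\in\free_n$ and let $r_1,\ldots,r_m\in\mathbb{R}$. If $\sum_ir_ih_i\geq0$ on $X$, then $\sum_ir_is(h_i)\geq0$.
\end{lem}
\begin{proof}
It suffices to treat integer coefficients. Indeed, $h_i\geq0$, so we can apply that case to the coefficients $\lceil Nr_i\rceil$, divide by $N$, and let $N\to\infty$. Allowing repetitions, we must then show that $\sum_ia_i\leq\sum_jb_j$ implies $\sum_is(a_i)\leq\sum_js(b_j)$, for finite lists $a_i,b_j\in\free_n$.

Go through the pairs $(i,j)$ once, each time subtracting the current $a_i\wedge b_j$ from both $a_i$ and $b_j$. This replaces both inequalities by equivalent ones. Each step makes $a_i\wedge b_j=0$, and the functions only decrease, so at the end all these meets are $0$. If now $a_i(x)>0$, then every $b_j(x)$ is $0$, against the first inequality. So every $a_i$ is $0$, and the second inequality holds.
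\end{proof}

We can now prove the second characterization, together with a formula for the state.

\begin{thm}\label{thm:states}
For a book $\beta$ on a finite set $\Phi\subseteq\free_n$, the following are equivalent:
\begin{enumerate}
\item $\beta$ is strictly coherent;
\item there is a balance $v$ of $\beta$ such that $\beta$ is extended by the map
$$
s_v(h)=\frac{\int(1+v^+)\,h}{\int(1+v^+)}\qquad(h\in\free_n);
$$
\item $\beta$ extends to a faithful state of $\free_n$.
\end{enumerate}
\end{thm}
\begin{proof}
$(1)\Rightarrow(2)$. The balances of $\beta$ form a finite-dimensional vector space $V$. If $V=\{0\}$, take $v=0$. Otherwise, consider the ratio
$$
R(u)=\frac{-\int u}{\|u^+\|}\qquad(u\in V,\ u\neq0).
$$
Its denominator is positive by strict coherence. Being continuous and invariant under positive scaling, $R$ attains a maximum $c$, by compactness of the unit sphere of $V$. Let $z$ be a maximizer, scaled so that $\|z^+\|=1$. We have $c\geq0$, because $R(u)$ and $R(-u)$ cannot both be negative.

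Fix $u\in V$. For real $t$ we have $(z+tu)^+\leq|z^++tu|$ pointwise. By the choice of $c$,
$$
0\ \leq\ \int(z+tu)+c\,\|(z+tu)^+\|\ \leq\ \int(z+tu)+c\,\|z^++tu\|.
$$
The right-hand side vanishes at $t=0$, and so has a minimum there. Since $\|z^++tu\|=(1+2t\int z^+u+t^2\|u\|^2)^{1/2}$, differentiation at $t=0$ gives
$$
\int(1+cz^+)\,u=0.
$$
Put $v=cz$. For $u=\beta_i-f_i$, this equation reads $s_v(f_i)=\beta_i$.
\vspace{.2cm}

\noindent$(2)\Rightarrow(3)$. The map $s_v$ is a state by the linearity and positivity of the integral. It is faithful because $1+v^+\geq1$.
\vspace{.2cm}

\noindent$(3)\Rightarrow(1)$. Let $s$ be a faithful state extending $\beta$. Suppose that a balance $u=\sigma\cdot(\beta-f)$ satisfies $u\leq0$ and $u(x)<0$ for some $x$. With $f_0=1$ and $\sigma_0=-\sigma\cdot\beta$, we have $-u=\sum_{i=0}^k\sigma_if_i$ and $\sum_{i=0}^k\sigma_is(f_i)=0$. Take $N>(k+1)/|u(x)|$ and put
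$$
h=\Big(\sum_{i=0}^k\lfloor N\sigma_i\rfloor f_i\Big)^{\#}.
$$
Then $h\in\free_n$ by McNaughton's theorem. The sum in parentheses lies between $-Nu-(k+1)$ and $-Nu$, so $h(x)>0$ and $h\leq-Nu$. Lemma \ref{lem:linear} gives $s(h)\leq N\sum_{i=0}^k\sigma_is(f_i)=0$, contradicting faithfulness.
\end{proof}

\begin{example}
Let $n=1$ and $\Phi=\{x\}$, and let the price $\beta$ satisfy $0<\beta\leq1/2$. For $v=c(\beta-x)$ with $c\geq0$, the equation $\int(1+v^+)(\beta-x)=0$ becomes $\beta-1/2+c\beta^3/3=0$. So the faithful state has density proportional to
$$
1+\frac{3(1-2\beta)}{2\beta^3}\,(\beta-x)^+.
$$
The coefficient diverges as $\beta$ approaches $0$, a price which is coherent but not strictly coherent.\hfill$\Box$
\end{example}

\section{Strict coherence, test bets and provability.}\label{sec:log}

In this section events are given by formulas. By a {\em rational polytope} we mean a bounded set defined by finitely many weak linear inequalities with rational coefficients. Such a set is the convex hull of its finitely many vertices, which are rational and can be computed by solving linear systems. We begin with a standard observation.

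\begin{lem}\label{lem:test}
Given finitely many formulas in $d$ variables, one can compute a finite set $E$ of rational points of $[0,1]^d$ such that every real linear combination of their functions attains its minimum and its maximum on $E$.
\end{lem}
\begin{proof}
Write the formulas using $\oplus$, $\neg$ and $0$. Starting from the polytope $[0,1]^d$, go through the subformulas in order of length. At each subformula $a\oplus b$, split every current polytope into the parts where $a+b\leq1$ and where $a+b\geq1$. By induction, the parts are rational polytopes on which all subformulas considered so far are affine with integer coefficients. Let $E$ consist of the vertices of the final polytopes.
\end{proof}

\begin{prop}\label{prop:formulas}
From formulas for $\Phi$ and a rational-valued book $\beta$ on $\Phi$, one can compute formulas $\Pi_\Phi$, $\Pi_{(\relb\,\Phi)}$ and $\Pi_\beta$ in $k$ variables whose onesets are $\D$, $\relb\,\D$ and $\{\beta\}$, respectively.
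\end{prop}
\begin{proof}
Take $E$ for $\Phi$ as in Lemma \ref{lem:test}, and put $m(\sigma)=\min_{e\in E}\sigma\cdot f(e)$. A vector $y$ is coherent iff $\sigma\cdot y-m(\sigma)\geq0$ for all $\sigma\in[-1,1]^k$. This cube is covered by the rational polytopes
$$
\{\sigma\in[-1,1]^k\mid\sigma\cdot f(e)\leq\sigma\cdot f(e')\text{ for all }e'\in E\}\qquad(e\in E),
$$
and $m$ is linear on each of them. So only their vertices $\sigma$ need to be tested. Clearing denominators, we obtain a finite set $L$ of affine functions with integer coefficients such that
$$
\D=\{y\in\mathbb{R}^k\mid\ell(y)\geq0\text{ for all }\ell\in L\}.
$$

Let $L'$ consist of those $\ell\in L$ with $\ell(f(e))>0$ for some $e\in E$. The other members of $L$ vanish on $f(X)$, hence on the affine hull of $\D$ by Lemma \ref{lem:basic}(2). Therefore a point $y\in\D$ at which all members of $L'$ are positive lies in $\relint\,\D$. If instead $\ell(y)=0<\ell(f(e))$ for some $\ell\in L'$ and $e\in E$, then $\ell$ is negative at $y+\varepsilon(y-f(e))$ for all $\varepsilon>0$, and $y\in\relb\,\D$.

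It remains to turn inequalities into formulas, which we do as in \cite[\S3.1]{CDM}. An affine function $\ell$ with integer coefficients is an integer plus a sum of terms of the form $y_i$ or $\neg y_i$. A formula for $\ell^\#$ is computed by induction on the number of terms, using the identity
$$
(t+a)^\#=(t^\#\oplus a)\odot(t+1)^\#\qquad(t\in\mathbb{R},\ a\in[0,1]).
$$
To check the identity, separate the cases $t\leq-1$, $-1\leq t\leq0$ and $t\geq0$. Let $[\ell]$ be the resulting formula for $(1+\ell)^\#$. Its oneset is $\{y\in[0,1]^k\mid\ell(y)\geq0\}$. Writing $\beta_i=p_i/q_i$ with $p_i,q_i$ integers, we take
$$
\Pi_\Phi=\bigwedge_{\ell\in L}[\ell],\qquad
\Pi_{(\relb\,\Phi)}=\Pi_\Phi\wedge\bigvee_{\ell\in L'}[-\ell],\qquad
\Pi_\beta=\bigwedge_{i=1}^k\big([q_iy_i-p_i]\wedge[p_i-q_iy_i]\big),
$$
where an empty disjunction is $0$.
\end{proof}

Below, $\varphi^N$ denotes the $\odot$-product of $N$ copies of $\varphi$.

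\begin{thm}\label{thm:logic}
Let $\beta$ be a rational-valued book on a finite set $\Phi\subseteq\free_n$. Let $\Pi_\Phi$, $\Pi_{(\relb\,\Phi)}$ and $\Pi_\beta$ be any formulas with the onesets specified in Proposition \ref{prop:formulas}. Then:
\begin{enumerate}
\item $\beta$ is coherent iff $\vdash(\Pi_\beta)^N\to\Pi_\Phi$ for some $N\geq1$;
\item $\beta$ is strictly coherent iff $\vdash(\Pi_\beta)^N\to\Pi_\Phi$ for some $N\geq1$, and $\nvdash(\Pi_\beta)^N\to\Pi_{(\relb\,\Phi)}$ for every $N\geq1$.
\end{enumerate}
\end{thm}
\begin{proof}
By completeness, $\vdash\varphi^N\to\psi$ iff $1-\psi\leq N(1-\varphi)$ everywhere. By Lemma \ref{lem:test}, it is enough to check this inequality on a finite set independent of $N$. Hence it holds for some $N\geq1$ iff the oneset of $\varphi$ is contained in that of $\psi$. The condition in (1) therefore says that $\beta\in\D$. The condition in (2) says that $\beta\in\D\setminus\relb\,\D=\relint\,\D$, and Theorem \ref{thm:geo} applies.
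\end{proof}

\begin{remark}
Rationality is also assumed where $\Pi_\beta$ and its theory are introduced in \cite[\S5]{Fla}, although the final statement there does not repeat it. It cannot be dropped: by Lemma \ref{lem:test}, every nonempty oneset contains a rational point.

The onesets in \cite{Fla} are described through the closed convex hull $\mathscr{C}_\Phi$ of $f(X)$. This is only a difference of notation, since $\mathscr{C}_\Phi=\D$ \cite{MuBook}. Indeed, $\D$ is closed and convex and contains $f(X)$. Conversely, if $\gamma\notin\mathscr{C}_\Phi$ and $p$ is the point of $\mathscr{C}_\Phi$ nearest to $\gamma$, then the stakes $p-\gamma$ give $\gamma$ a balance of at most $-|p-\gamma|^2$ everywhere.
\end{remark}

\section{Conclusion}

The geometric and the measure-theoretical characterizations of strict coherence each follow from one use of the compactness of a finite-dimensional sphere. In the first case it gives a limit of sure-loss stakes, and in the second an optimal bet. Polytopes are needed only for the logical characterization.

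The proofs of Theorems \ref{thm:geo} and \ref{thm:states} do not depend on the shape of the cube. Let $X$ be any nonempty closed subset of $[0,1]^n$. Take its points as valuations, and replace $\free_n$ by the algebra of restrictions of its members to $X$. Both proofs remain valid if $\int u$ is read as $\sum_{j\geq1}2^{-j}u(x_j)$, where $x_1,x_2,\ldots$ is dense in $X$. Every nontrivial finitely presented MV-algebra has this form, with $X$ a finite union of rational polytopes \cite[Theorem 6.3]{MuAdv}. So these two characterizations also hold for that class, which was proposed for further study in \cite[\S6]{Fla}.

\end{document}
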